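# A Short Proof of the Generalisation Bound for the Compressive Two-layer Perceptron with Monotone Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán and Thummanusarn bounded the generalisation error of two-layer sigmoidal networks trained on $N$ points randomly projected to $k$ dimensions. Their complexity term is of order $\sqrt{k/N}$, with no logarithmic factor and no constraint on the first layer, and is obtained through fat-shattering and Dudley's inequality. We give a short proof of this theorem, with explicit constants, that uses no covering numbers, packing bounds or chaining. A one-variable Taylor expansion compares the Rademacher average on a sample with that on a random quarter of it, and the resulting recurrence gives the rate. The setting is that of a bounded, monotone, Lipschitz activation, $l_1$-bounded output weights, a bounded Lipschitz loss evaluated on the label range, and a projection with centred i.i.d. entries of variance $1/k$ and finite fourth moment. Monotonicity is implicit in the original statement, and we show that it cannot simply be dropped.

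**Keywords:** Generalisation error · Random projection · Multi-layer perceptron · Lindeberg's method

## 1 Introduction

Consider the class $\mathcal H$ of networks on $\mathbb R^d$ of the form

$$h(x)=u+\sum_{i=1}^M v_i\,\sigma(w_i^Tx),\qquad \|v\|_1\le C_v. \tag{1}$$

The activation $\sigma:\mathbb R\to[-b,b]$ is $L_\sigma$-Lipschitz and *sigmoidal*, by which we only mean monotone. The bias $u$ and the matrix $W=[w_1,\dots,w_M]$ are unconstrained.

The data $(x_n,y_n)_{n=1}^N$ are drawn i.i.d. from a distribution on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y=[-b,b]$. The loss $\ell:\mathcal Y\times\mathcal Y\to[0,\bar\ell]$ is $L_\ell$-Lipschitz in its first argument. An output outside $\mathcal Y$ is clipped to $\mathcal Y$ before the loss is evaluated, which preserves the Lipschitz constant. Other conventions are covered in Remark 1.

A compressive learner sees only the pairs $(Rx_n,y_n)$. Here $R\in\mathbb R^{k\times d}$ is a random projection (RP) matrix, independent of the data, whose entries are i.i.d. with mean $0$, variance $1/k$ and finite fourth moment. We write $\kappa=k^2E[R_{11}^4]-3$ for their excess kurtosis, and $\kappa_+=\max\{0,\kappa\}$. The learner returns a minimiser $\hat h_R$ of the sample error over $\mathcal H_R$, the class of networks (1) on $\mathbb R^k$. The question is how much worse $\hat h_R$ can be than the best network in $\mathcal H$.

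## 2 Previous work

The main result of Kabán and Thummanusarn [10, Theorem 4] bounds this excess error by the sum of three terms: a complexity term $cL_\ell b(1+C_v)\sqrt{k/N}$ with $c$ an absolute constant, a confidence term, and a term for the distortion caused by $R$. We state it in full as Theorem 5 below. Their proof is outlined in [10] and deferred to a full version. We keep their split into complexity and distortion, which is developed further in [9], and their use of the Markov and Hoeffding inequalities for the distortion.

The difficulty lies in the complexity term, which [10] treats with a fat-shattering bound and Dudley's inequality. The shortest route we know from the literature avoids fat-shattering by writing a sigmoidal unit as a mixture of halfspaces, a classical device [2, 7] that we also use. One must then bound the Rademacher complexity of halfspaces by $O(\sqrt{k/N})$.

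Counting sign patterns and taking a union bound loses a factor $\sqrt{\log(N/k)}$. To remove it, one converts the count into a packing bound, builds nets at all scales, applies a maximal inequality to the links between successive nets, and estimates the resulting entropy sum [6, 8, 16]. An elementary treatment along these lines is given in [5], and a recent account in [1]. Quoting the halfspace bound would leave all this work inside the citation. We prove it directly from the count instead, and these four steps are replaced by one Taylor expansion and a recurrence.

The expansion is Lindeberg's replacement method [12] applied to the soft maximum, as in Chatterjee [4]. Korada and Montanari [11] used that method to compare sparse and dense random variables, and repeated thinning of a sample is familiar from discrepancy theory [13]. Our contribution is to combine these ideas to remove the logarithm, which we have not seen done before.

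### 2.1 A hypothesis implicit in the previous work

Although [10] concerns sigmoidal networks, its Theorem 4 lists only boundedness and Lipschitz continuity of $\sigma$. These two properties alone do not suffice.

Take $b=C_v=M=k=1$ and $d=2$, and let $\sigma(s)$ be $2\sin s$ clipped to $[-1,1]$. Let $x=(s,0)$ with $s$ uniform on $[-1,1]$, and let the entries of $R$ be random signs. Independently of $x$, let $y=1$ with probability $3/4$ and $y=-1$ otherwise. For the loss $\ell(p,y)=(1-py)/2$, the constant network $1$ is optimal. It has error $1/4$ and no distortion.

The numbers $Rx_n$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(wRx_n)_{n\le N}$, $w\in\mathbb R$, are then dense modulo $2\pi$. Hence some $w$ satisfies $\sigma(wRx_n)=y_n$ for all $n$. This network has sample error zero, but it is an odd function, so its generalisation error is $1/2$. The excess error is therefore $1/4$ for every $N$, whereas the bound tends to zero. For this reason we state monotonicity explicitly.

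## 3 A simpler approach

Let $\gamma_1,\dots,\gamma_N$ be independent uniform signs. For a non-empty $A\subseteq\{-1,1\}^N$, put

$$r(A)=E\max_{a\in A}\gamma^Ta .$$

For $S\subseteq\{1,\dots,N\}$, let $A_S$ be the set of distinct restrictions to $S$ of the vectors in $A$. In particular $|A_\emptyset|=1$ and $r(A_\emptyset)=0$.

A quantity of order $\sqrt N$ doubles when $N$ is multiplied by four. The next lemma says that $r$ at most doubles, up to an error term.

**Lemma 1.** *Let $S$ contain each index independently with probability $1/4$. Then for every $\lambda>0$,*

$$r(A)\le 2E[r(A_S)]+\frac{\log|A|}{\lambda}+\frac{N\lambda^3}{2}. \tag{2}$$

*Proof.* The function $F(x)=\lambda^{-1}\log\sum_{a\in A}e^{\lambda x^Ta}$ satisfies

$$\max_{a\in A}x^Ta\le F(x)\le\max_{a\in A}x^Ta+\lambda^{-1}\log|A|. \tag{3}$$

As a function of any single coordinate $t$, it has the form $\lambda^{-1}\log(\alpha e^{\lambda t}+\beta e^{-\lambda t})$, with $\alpha,\beta\ge0$ not both zero. Its derivative $\tau$ lies in $[-1,1]$ and satisfies $\tau'=\lambda(1-\tau^2)$. Its fourth derivative is therefore $-2\lambda^3(1-\tau^2)(1-3\tau^2)$, which is at most $2\lambda^3$ in absolute value.

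Take $S$ independent of $\gamma$, and put $\xi_n=2\gamma_n\mathbf 1(n\in S)$. The first four moments of $\gamma_n$ are $0,1,0,1$, and those of $\xi_n$ are $0,1,0,4$. Replace the $\gamma_n$ by the $\xi_n$ one at a time. At each step, condition on the other coordinates and expand $F$ to third order about $t=0$. The Taylor polynomials have equal expectations, so $E[F]$ changes by at most $\frac{2\lambda^3}{4!}(1+4)\le\lambda^3/2$. Hence

$$E[F(\gamma)]\le E[F(\xi)]+N\lambda^3/2 .$$

Now apply (3) on both sides, noting that $E\max_{a\in A}\xi^Ta=2E[r(A_S)]$. ∎

### 3.1 Solving the recurrence

When the number of patterns is polynomial in $N$, the choice $\lambda=N^{-1/4}$ gives (2) the shape $T(N)\le2T(N/4)+O(N^{1/4}\log N)$. Such a recurrence has solution $O(\sqrt N)$, because the logarithm occurs only in a lower order term. We now make this precise.

**Lemma 2.** *Let $m\ge1$ be an integer, and suppose that $|A_S|\le\sum_{i=0}^m\binom{|S|}{i}$ for every $S$. Then $r(A)\le35\sqrt{mN}$.*

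*Proof.* Since $r(A)\le N$, we may assume $N>m$. Choose the integer $J$ with $m4^{J-1}<N\le m4^J$. For $0\le j\le J$, let $S_j$ contain each index independently with probability $4^{j-J}$, and put $r_j=E[r(A_{S_j})]$. Then $E|S_j|\le m4^j$, $r_0\le m$ and $r_J=r(A)$. Moreover,

$$E|A_{S_j}|\le\sum_{i=0}^m\binom Ni4^{(j-J)i}\le\sum_{i=0}^m\frac{(m4^j)^i}{i!}\le(e4^j)^m,$$

so $E\log|A_{S_j}|\le m(1+j\log4)$ by Jensen's inequality.

Keeping each element of $S_j$ with probability $1/4$ gives a set distributed as $S_{j-1}$. Apply Lemma 1 to $A_{S_j}$ with $\lambda=2^{-j/2}$, and average over $S_j$:

$$r_j\le2r_{j-1}+m2^{j/2}\left(\tfrac32+j\log4\right)\le2r_{j-1}+\tfrac32m(j+1)2^{j/2}.$$

Dividing by $2^j$ and summing, we get

$$\frac{r_J}{2^J}\le\frac{3m}2\sum_{j\ge0}(j+1)2^{-j/2}=\frac{3m}{2(1-2^{-1/2})^2}<17.5\,m .$$

Finally, $2^J<2\sqrt{N/m}$. ∎

### 3.2 From sign patterns to networks

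**Lemma 3.** *Let $\mathcal F$ consist of the networks in $\mathcal H_R$ with $|u|\le b(1+C_v)$. For any $z_1,\dots,z_N\in\mathbb R^k$,*

$$E\sup_{h\in\mathcal F}\sum_{n=1}^N\gamma_nh(z_n)\le100\,b(1+C_v)\sqrt{kN}.$$

*Proof.* Let $A$ be the set of vectors $(\operatorname{sign}(w^Tz_n-t))_{n\le N}$, where $(w,t)\in\mathbb R^{k+1}$ avoids the hyperplanes $w^Tz_n=t$.

Any $s$ hyperplanes cut $\mathbb R^m$ into at most $\sum_{i=0}^m\binom si$ regions. Indeed, a new hyperplane adds one region for each piece into which the earlier ones cut it, so this follows by induction from Pascal's rule. Thus Lemma 2 applies with $m=k+1\le2k$, and $Z=\max_{a\in A}\gamma^Ta$ satisfies $E[Z]\le50\sqrt{kN}$.

Let $\sigma_\pm$ be the limits of $\sigma$ at $\pm\infty$, and put $c_\pm=(\sigma_+\pm\sigma_-)/2$. Then $|c_+|+|c_-|=\max\{|\sigma_+|,|\sigma_-|\}\le b$, and

$$\sigma(s)=c_++c_-E_T[\operatorname{sign}(s-T)], \tag{4}$$

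where $T$ has the continuous distribution function $(\sigma-\sigma_-)/(\sigma_+-\sigma_-)$. If $\sigma$ is constant, any continuous distribution will do.

The set $A$ is symmetric and contains $(1,\dots,1)$. Hence $|\sum_n\gamma_n|\le Z$, and (4) gives $|\sum_n\gamma_n\sigma(w^Tz_n)|\le bZ$ for every $w$. Every $h\in\mathcal F$ therefore satisfies

$$\sum_n\gamma_nh(z_n)\le(|u|+b\|v\|_1)Z\le2b(1+C_v)Z .$$

Taking the supremum and then the expectation completes the proof. ∎

## 4 Generalisation error of the compressive network

The distortion requires only a variance calculation. The estimate is that of [10, Section 3], and we include a direct proof.

**Lemma 4.** *For every $h\in\mathcal H$ and $x\in\mathbb R^d$,*

$$E_R|h(R^TRx)-h(x)|\le L_\sigma\|v\|_2\|W\|_{Fro}\sqrt{\frac{2+\kappa_+}{k}}\,\|x\|_2 .$$

*Proof.* For fixed $w$, the number $w^TR^TRx$ is an average of $k$ independent copies of $Q=(\rho^Tw)(\rho^Tx)$, where $\rho^T$ is a row of $\sqrt kR$. We have $E[Q]=w^Tx$. In the expansion of $E[Q^2]$, every term in which some coordinate of $\rho$ occurs exactly once vanishes. This leaves

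$$E[Q^2]=\|w\|_2^2\|x\|_2^2+2(w^Tx)^2+\kappa\sum_{j=1}^d w_j^2x_j^2,$$

where $w_j,x_j$ denote coordinates. So $\operatorname{Var}Q\le(2+\kappa_+)\|w\|_2^2\|x\|_2^2$. Applying this to each hidden unit gives

$$E_R|h(R^TRx)-h(x)|\le L_\sigma\sum_{i=1}^M|v_i|\,\|w_i\|_2\sqrt{\frac{2+\kappa_+}{k}}\,\|x\|_2,$$

and the claim follows by Cauchy–Schwarz. ∎

We also use three textbook inequalities. None of them involves the dimension or the structure of the function class.

- **Symmetrisation** [3], [15, Lemma 26.2]. For i.i.d. $\zeta_1,\dots,\zeta_N$ and a uniformly bounded class of functions $f$,
$$E\sup_f\Big(E[f]-\frac1N\sum_nf(\zeta_n)\Big)\le\frac2N E\sup_f\sum_n\gamma_nf(\zeta_n).$$
- **Contraction** [15, Lemma 26.9]. For a bounded set $B\subset\mathbb R^N$ and $L$-Lipschitz functions $\phi_n:\mathbb R\to\mathbb R$,
$$E\sup_{a\in B}\sum_n\gamma_n\phi_n(a_n)\le L\,E\sup_{a\in B}\sum_n\gamma_na_n .$$
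- **Bounded differences** [14]. Let $\Phi$ be a function of $N$ independent variables that changes by at most $\Delta$ when any one of them is changed. Then $\Phi\le E[\Phi]+\Delta\sqrt{\frac N2\log\frac1\delta}$ with probability at least $1-\delta$.

The suprema below are measurable, since networks depend continuously on their parameters.

### 4.1 Generalisation error bound

For $h\in\mathcal H$, write $E[\ell\circ h]=E_{x,y}[\ell(h(x),y)]$. For $h\in\mathcal H_R$, write $E[\ell\circ h]=E_{x,y}[\ell(h(Rx),y)]$, and let $\hat E[\ell\circ h]$ be the corresponding sample average.

**Theorem 5 ([10, Theorem 4], with explicit constants).** *Assume the setting of Section 1, in which $\sigma$ is bounded, monotone and Lipschitz. Let $k<d$ and $E\|x\|_2<\infty$. Fix any $h^*\in\mathcal H$, for instance an optimal network, with weights $W^*,v^*$. For every $\delta\in(0,1)$, with probability at least $1-2\delta$ over $R$ and the sample, every sample error minimiser $\hat h_R\in\mathcal H_R$ satisfies*

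$$
\begin{aligned}
E[\ell\circ\hat h_R]\le{}&E[\ell\circ h^*]+200L_\ell b(1+C_v)\sqrt{\frac kN}+2\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}\\
&+g_k+\min\left\{\frac{1-\delta}{\delta}g_k,\ \bar\ell\sqrt{\frac12\log\frac1\delta}\right\},
\end{aligned} \tag{5}
$$

*where $g_k=E_RE_{x,y}|\ell(h^*(R^TRx),y)-\ell(h^*(x),y)|$ satisfies*

$$g_k\le L_\ell L_\sigma\|v^*\|_2\|W^*\|_{Fro}\sqrt{\frac{2+\kappa_+}{k}}\;E\|x\|_2 . \tag{6}$$

*In the uncompressed case, where $k=d$ and $R$ is invertible, (5) holds without its second line.*

*Proof.* Let $h^\circ(z)=h^*(R^Tz)$. This network has first layer weights $Rw_i^*$, so it belongs to $\mathcal H_R$. It does not depend on the sample.

*Complexity.* Condition on $R$. Since $\hat E[\ell\circ\hat h_R]\le\hat E[\ell\circ h^\circ]$, we have

$$E[\ell\circ\hat h_R]-E[\ell\circ h^\circ]\le\Phi:=\sup_{h\in\mathcal H_R}(E-\hat E)[\ell\circ h]-(E-\hat E)[\ell\circ h^\circ].$$

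If $|u|\ge b(1+C_v)$, the clipped output of the network is the constant $b\operatorname{sign}(u)$. So the supremum is unchanged when it is restricted to the class $\mathcal F$ of Lemma 3. The last term of $\Phi$ has mean zero. By symmetrisation, contraction and Lemma 3,

$$E[\Phi]\le\frac{2L_\ell}{N}E\sup_{h\in\mathcal F}\sum_n\gamma_nh(Rx_n)\le200L_\ell b(1+C_v)\sqrt{\frac kN}.$$

Changing one training point changes $\Phi$ by at most $2\bar\ell/N$. Hence, with probability at least $1-\delta$,

$$E[\ell\circ\hat h_R]\le E[\ell\circ h^\circ]+200L_\ell b(1+C_v)\sqrt{\frac kN}+2\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{7}$$

*Distortion.* Put $D=E_{x,y}|\ell(h^*(R^TRx),y)-\ell(h^*(x),y)|$. Then

$$E[\ell\circ h^\circ]\le E[\ell\circ h^*]+D,\qquad 0\le D\le\bar\ell,\qquad E_R[D]=g_k .$$

Lemma 4 and Fubini's theorem give (6). Markov's inequality, and bounded differences in the single variable $R$, show that each of

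$$D\le g_k+\frac{1-\delta}{\delta}g_k,\qquad D\le g_k+\bar\ell\sqrt{\frac12\log\frac1\delta}$$

holds with probability at least $1-\delta$. The right hand sides are deterministic, so we use only the smaller one. A union bound with (7) gives (5).

If $R$ is invertible, take $h^\circ(z)=h^*(R^{-1}z)$ instead. Then $E[\ell\circ h^\circ]=E[\ell\circ h^*]$, and (7) is the claim. ∎

**Remarks**

1. Clipping serves only to define the loss everywhere and to bound $u$. One may instead admit only networks that map the whole space into $\mathcal Y$, which forces $|u|\le b(1+C_v)$. One may also impose $|u|\le b$ and take any bounded Lipschitz loss on $\mathbb R\times\mathcal Y$. In both cases $h^\circ\in\mathcal H_R\subseteq\mathcal F$, and the proof is the same.

2. The sufficient target dimension of [10, Theorem 3] follows by averaging Lemma 4 over the sample. For a fixed network, the expected average distortion of the loss is at most $\eta$ whenever
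$$k\ge\eta^{-2}L_\ell^2L_\sigma^2\|v\|_2^2\|W\|_{Fro}^2(2+\kappa_+)\Big(\frac1N\sum_n\|x_n\|_2\Big)^2 .$$

3. As in [10], the bound has no explicit dependence on $M$ or $d$, and the inputs may be unbounded. The symmetry of the entries of $R$ assumed there is not needed.

4. Monotonicity may be weakened to finite total variation $V$. In place of (4), use $\sigma(s)=c_++\frac12\int\operatorname{sign}(s-t)\,d\sigma(t)$. This replaces $b$ by $b+V/2$ in the complexity term.

## 5 Conclusions

We proved the generalisation bound of [10] for compressive two-layer networks with bounded, monotone, Lipschitz activations, at the original rate and with explicit constants. The only geometric input is the number of regions of a hyperplane arrangement. The logarithm that this count usually brings disappears once the sample is compared with a random quarter of itself, so no metric entropy estimate is required.

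## References

1. Alon, N., Hanneke, S., Moran, S., Waknine, T.: Uniform convergence at optimal rate and scale. arXiv:2610.24336 (2026)
2. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory 39 (1993)
3. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. J. Mach. Learn. Res. 3 (2002)
4. Chatterjee, S.: A simple invariance theorem. arXiv:math/0508213 (2005)
5. Csikós, M., Mustafa, N.H.: Optimal approximations made easy. arXiv:2008.08970 (2020)
6. Dudley, R.M.: Central limit theorems for empirical measures. Ann. Probab. 6 (1978)
7. Gurvits, L., Koiran, P.: Approximation and learning of convex superpositions. J. Comput. Syst. Sci. 55 (1997)
8. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69 (1995)
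9. Kabán, A., Reeve, H.: Structure discovery in PAC-learning by random projections. Mach. Learn. (2024), doi:10.1007/s10994-024-06531-0
10. Kabán, A., Thummanusarn, Y.: Tighter guarantees for the compressive multi-layer perceptron. In: Theory and Practice of Natural Computing. Springer (2018)
11. Korada, S.B., Montanari, A.: Applications of the Lindeberg principle in communications and statistical learning. IEEE Trans. Inf. Theory 57 (2011)
12. Lindeberg, J.W.: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. 15 (1922)
13. Matoušek, J., Welzl, E., Wernisch, L.: Discrepancy and approximations for bounded VC-dimension. Combinatorica 13 (1993)
14. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press (1989)
15. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press (2014)
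16. Talagrand, M.: Sharper bounds for Gaussian and empirical processes. Ann. Probab. 22 (1994)
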